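# Improvement of Incomplete Factorizations without Renumbering: A Lower Bound for Convection Dominated Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walter's sparse secant method changes the entries of an incomplete factorization in order to avoid renumbering and additional fill-in. We ask how much any change of the entries can achieve. Let $A$ be a stable, convection dominated five-point upwind matrix on a lexicographically numbered $N\times N$ grid, with a smooth wind whose components have opposite signs somewhere. We prove that, for all nonsingular zero-fill factors, the condition number of $A(LU)^{-1}$ is at least $cN^{1/2}/\log^2N$ in the maximum norm and at least $cN^{5/12}/\log^2N$ in the Euclidean norm. For constant wind, explicit factors attain $O(N^{1/2}\log N)$, so the first exponent is sharp. For the same wind, $O(\log^2N)$ is attained once one grid direction is numbered backwards.

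**Key Words:** incomplete factorization, convection diffusion equation, ordering, optimal preconditioner.

**AMS(MOS) Subject Classifications:** 65F08, 65F10, 65N22

**Contents**

1. Introduction
2. The Incomplete Factorization
3. The Upwind Operator
4. Lower Bounds for Matrix Products
5. Convergence Analysis
6. Constant Wind
7. Conclusion

## 1. Introduction

Discretizations of convection diffusion equations lead to sparse non-symmetric systems
$$Ax=f. \tag{1.1}$$
An incomplete factorization $LU$ in the sense of MEIJERINK/VAN DER VORST [2] tends to work well when the unknowns are numbered along the flow. Such a numbering can be hard to find or costly to use. WALTER [1] therefore proposed to keep the numbering and the sparsity pattern, and to improve the entries of $L$ and $U$ by secant updates.

This proposal raises a question which is independent of the update formula. *If the numbering runs across the flow, does the set of all factors with the given pattern contain a good preconditioner?*

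We study the five-point upwind scheme on a lexicographically numbered $N\times N$ grid, with diffusion at most the mesh size and with a $C^2$ wind $b=(b_1,b_2)$. Suppose that the scheme is stable and that $b_1b_2<0$ at some point. We show that the condition number of $A(LU)^{-1}$ then grows like a power of $N$ at least, whatever the signs and sizes of the entries of $L$ and $U$. For constant wind, our bounds for the best condition number are as follows, up to constant factors.

| Numbering | Norm | Lower bound | Upper bound |
|---|---|---|---|
| across the flow, $b_1b_2<0$ | maximum | $N^{1/2}/\log^2N$ | $N^{1/2}\log N$ |
| across the flow, $b_1b_2<0$ | Euclidean | $N^{5/12}/\log^2N$ | $N^{1/2}\log N$ |
| along the flow, $b_1b_2>0$ | both | $1$ | $\log^2N$ |

The closest earlier work concerns particular factorizations. GUSTAFSSON [3] showed for symmetric problems that modified entries can lower the order of the condition number. ELMAN [4], [5] analyzed standard, modified and relaxed factorizations for convection diffusion problems. The influence of the numbering is studied in [6], [7]. Optimization over all entries of a pattern was carried out numerically for symmetric problems by GREENBAUM/RODRIGUE [8], and it reappears in work on learned factorizations, see [9]. We know of no earlier lower bound for convection problems which holds for all values of the entries. Our upper bound across the flow adapts the alternating direction splitting of PEACEMAN/RACHFORD [10].

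Section 2 fixes the setting and derives two properties of $U$. Section 3 gives a regularity estimate for $A$. The lower bound is proved in Section 4 and applied to stationary iterations in Section 5. Section 6 contains the upper bounds.

Throughout, $2\le p\le\infty$, and $\|\cdot\|$ denotes the $\ell^p$ norm and the induced matrix norm. The transpose of $M$ is $M^*$. Positive constants $c,C$ may change from line to line. They depend only on the data $b,\gamma,C_0$ of Section 2.

## 2. The Incomplete Factorization

Consider $-\varepsilon\Delta u+b\cdot\operatorname{grad}u+\gamma u$ on the unit square with zero boundary values. Here $b\in C^2([0,1]^2)$, and $\gamma\ge0$ is a constant. Let $N\ge2$, $h=1/(N+1)$ and $0\le\varepsilon\le h$. After multiplication by $h$, the upwind scheme at $v=(i,j)\in\{1,\dots,N\}^2$ is
$$(Ax)_v=\gamma h\,x_v+\sum_{d=\pm e_1,\pm e_2}a_d(v)(x_v-x_{v+d}),\qquad a_d(v)=\frac\varepsilon h+\max\{0,-d\cdot b(hv)\}, \tag{2.1}$$
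with $x=0$ outside the grid. Clearly $\|A\|\le C$. We assume the stability estimate
$$\|A^{-1}\|\le C_0N. \tag{2.2}$$
For $p=\infty$ and $\gamma>0$ it holds for every wind, by diagonal dominance. For constant wind with $b_1b_2\ne0$ it holds for all $p$ and $\gamma$, see Section 6.

A pair of nonsingular real matrices $L,U$ is *admissible* if row $v$ of $L$ is supported on $v,v-e_1,v-e_2$ and row $v$ of $U$ is supported on $v,v+e_1,v+e_2$. These are the zero-fill factors for the lexicographic numbering. With the componentwise order on grid points,
$$(L^{-1})_{vw}=0\quad\text{and}\quad(U^{-1})_{wv}=0\qquad\text{unless } w\le v. \tag{2.3}$$
For $B=LU$ we put $\kappa=\|AB^{-1}\|\,\|BA^{-1}\|$.

Until the end of Section 4 we assume that $b_1b_2<0$ at some point. For the lower bound we may also assume that $N$ is large and $\kappa\le N$. After scaling, $L$ has unit diagonal and
$$\|Bx\|\le\|Ax\|\le\kappa\|Bx\|\qquad\text{for all }x. \tag{2.4}$$
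In particular, $\|B\|\le C$ and $\|B^{-1}\|\le CN^2$.

Exchanging the two coordinates preserves admissibility. After this exchange, if necessary, there is a closed axis-parallel square $\mathcal Q\subset(0,1)^2$ on which
$$b_1b_2<0\qquad\text{and}\qquad 1\le\tau:=-b_1/b_2\le\tau_0 .$$
If $\mathcal Q$ is small enough, the method of characteristics gives a function $\Psi\in C^2(\mathcal Q)$ which vanishes at the centre and satisfies
$$b\cdot\operatorname{grad}\Psi=0,\qquad \tfrac12\le\partial_1\Psi\le2,\qquad\partial_2\Psi=\tau\,\partial_1\Psi\ge\tfrac12. \tag{2.5}$$
Let $Q$ be the set of grid points with $hv\in\mathcal Q$, and let $Q'$ correspond to the concentric square of half the size. On $Q$ we define
$$\eta_v=\Psi(hv)/h,\qquad(\nabla_kx)_v=x_{v+e_k}-x_v,\qquad\sigma x=\nabla_2x-\tau\nabla_1x .$$
Thus $\eta$ labels the streamlines, and $\sigma$ is a difference along them. A *line* is a set of grid points with fixed $j$.

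Although $B$ is bounded, its factors need not be. The first lemma gives the control that we need. It rests on the exponential growth of unstable triangular solves, familiar from [4].

**Lemma 1** *There is an integer $\ell\le C\log N$ such that any $\ell$ consecutive points of a line in $Q$ include a point $v$ with*
$$|U_{v,v+e_1}|\le(1+1/\tau_0)\,|U_{vv}|. \tag{2.6}$$

**Proof.** The patterns of the factors give
$$B_{v,v+e_1}=U_{v,v+e_1},\qquad B_{v+e_k,v}=L_{v+e_k,v}U_{vv}.$$
Suppose that (2.6) fails at $v,v-e_1,\dots,v-ne_1$. Let $y$ be column $v$ of $U^{-1}$, multiplied by $U_{vv}$. Then $y_v=1$, and by (2.3) $y$ vanishes on the line above $v$. The equations $(Uy)_{v-re_1}=0$, $1\le r\le n$, therefore give
$$|y_{v-ne_1}|\ge(1+1/\tau_0)^n .$$
The only possibly nonzero entries of $By$ are $U_{vv}$, $B_{v+e_1,v}$ and $B_{v+e_2,v}$. All three are bounded, because $|U_{vv}|<|B_{v,v+e_1}|$. Hence $\|y\|\le CN^2$ and $n\le C\log N$. ■

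As a consequence, two smooth local null vectors of $U$ are almost proportional along a line.

**Lemma 2** *Let $S$ consist of more than $\ell$ consecutive points of a line in $Q$. Suppose that on $S$*
$$Uy=Uz=0,\qquad \tfrac12\le y\le4,\qquad|z|\le4 .$$
*Then the values of $z/y$ at the two ends of $S$ differ by at most*
$$C\ell\sum_S\big(|\nabla_1^2y|+|\nabla_1^2z|+|\sigma y|+|\sigma z|\big). \tag{2.7}$$

**Proof.** Let $S'$ be $S$ without its last point, and put $w=y\nabla_1z-z\nabla_1y$ on $S'$.

Consider a point $v\in S'$ with (2.6). Let $u_0,u_1,u_2$ be the entries of row $v$ of $U$ at $v,v+e_1,v+e_2$. Put $\alpha=u_0+u_1+u_2$ and $\beta=u_1+\tau u_2$. Inserting $u_1=\beta-\tau u_2$ and $u_0=\alpha-\beta+(\tau-1)u_2$ in (2.6), we obtain
$$|u_2|\le3\tau_0(|\alpha|+|\beta|),$$
since $\tau-(1+1/\tau_0)(\tau-1)\ge1/\tau_0$. In particular $(\alpha,\beta)\ne(0,0)$, because $u_0\neq0$.

The equation $(Uy)_v=0$ reads $\alpha y+\beta\nabla_1y+u_2\sigma y=0$, and the same holds for $z$. Elimination gives
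$$\beta w=u_2(z\,\sigma y-y\,\sigma z),\qquad\alpha w=u_2(\nabla_1y\;\sigma z-\nabla_1z\;\sigma y).$$
Hence $|w|\le C(|\sigma y|+|\sigma z|)$ at $v$.

For any two neighbouring points of $S'$,
$$w_{v+e_1}-w_v=y_{v+e_1}(\nabla_1^2z)_v-z_{v+e_1}(\nabla_1^2y)_v .$$
Divide $S'$ into runs of between $\ell$ and $2\ell$ points. Each run contains a point with (2.6). On each run, $\max|w|$ is therefore at most $C$ times the sum in (2.7) taken over that run. Thus $\sum_{S'}|w|$ is bounded by (2.7). Finally, $|\nabla_1(z/y)|\le4|w|$ on $S'$. ■

## 3. The Upwind Operator

The numerical diffusion of the upwind scheme gives some control of derivatives across the flow. Put
$$\mathcal Rx=\sum_{k,l=1}^2|\nabla_k\nabla_lx|+|\sigma x|+N^{-1/2}|\nabla_1x|\qquad\text{on }Q'.$$
The next proof uses the semigroup argument for the reverse Poincaré inequality, see BAKRY/GENTIL/LEDOUX [11].

**Lemma 3** *For every grid function $x$ we have $\|\mathcal Rx\|\le C\log N\,\|Ax\|$.*

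**Proof.** Extend $b$ from $\mathcal Q$ to the plane by composing it with the nearest point projection onto $\mathcal Q$. Let $A_0$ be the operator (2.1) on $\mathbb Z^2$ for this wind and $\gamma=0$. Its coefficients are bounded and have Lipschitz constant $C/N$. For $k=1,2$, one of the directions $d_k=\pm e_k$ has $a_{d_k}\ge c$ everywhere.

Put $(D_ky)_v=y_{v+d_k}-y_v$ and $\|Dy\|=\|D_1y\|+\|D_2y\|$. Up to sign and shift, $D_k$ is $\nabla_k$. The commutator satisfies
$$\|[D_k,A_0]y\|\le CN^{-1}\|Dy\| .$$
The matrix $P_t=e^{-tA_0}$ is nonnegative with row sums one. The column sums of $A_0$ are $O(1/N)$. Hence $P_t$ has norm at most $C$ on every $\ell^q$, $1\le q\le\infty$, for $0\le t\le N$.

Let $y_t=P_ty$. For $0\le s\le t\le N$, Duhamel's formula gives
$$D_ky_t=P_{t-s}D_ky_s-\int_s^tP_{t-u}[D_k,A_0]y_u\,du. \tag{3.1}$$
Moreover,
$$\frac d{ds}P_{t-s}(y_s^2)=-P_{t-s}\sum_da_d\,\big(y_s(\cdot+d)-y_s\big)^2\le-cP_{t-s}(D_ky_s)^2 .$$
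Integration and Jensen's inequality yield the pointwise bound
$$\Big|\frac1t\int_0^tP_{t-s}D_ky_s\,ds\Big|\le Ct^{-1/2}\big(P_t(y^2)\big)^{1/2}.$$
Since $p\ge2$, the last factor has norm at most $C\|y\|$. Averaging (3.1) over $s$ gives
$$\|Dy_t\|\le Ct^{-1/2}\|y\|+\frac CN\int_0^t\|Dy_u\|\,du .$$
By Gronwall's lemma, $\|D_kP_t\|\le Ct^{-1/2}$ for $t\le N$. Applying $D_l$ to (3.1) with $s=t/2$, we then obtain
$$\|D_lD_kP_t\|\le\frac Ct+\frac CN\int_{t/2}^t(t-u)^{-1/2}u^{-1/2}\,du\le\frac Ct .$$
Both operators are also bounded by $C$. The identity $y=P_Ny+\int_0^NP_tA_0y\,dt$ now shows that
$$N^{-1/2}\|\nabla_1y\|+\sum_{k,l}\|\nabla_k\nabla_ly\|\le C\log N\,\big(\|A_0y\|+\|y\|/N\big). \tag{3.2}$$

On $Q$, the expression $A_0y-b_2\sigma y$ is a combination of second differences with bounded coefficients. So the right-hand side of (3.2) also bounds the norm of $\sigma y$ on $Q$.

Take $y=\chi x$, where $\chi$ is supported inside $Q$, equals one within distance two of $Q'$, and has Lipschitz constant $C/N$. By (2.2),
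$$\|A_0y\|+\|y\|/N\le C\|Ax\|+C\|x\|/N\le C\|Ax\| .$$
This proves the lemma. ■

## 4. Lower Bounds for Matrix Products

The idea is as follows. Smooth vectors on a stream tube of width $\sqrt N$ are almost annihilated by $A$, and hence by $LU$. The tube runs across the directions in which $L^{-1}$ propagates. The right-hand sides belonging to these vectors can therefore be switched on and off independently on short pieces of the tube. If $\kappa$ were small, the solutions would hardly differ between neighbouring pieces. This would give $U$ two local null vectors which are not almost proportional, contrary to Lemma 2.

### 4.1 The test vectors

Let $W=\lfloor\sqrt N\rfloor$. Fix a smooth function $\psi$ which equals one on $[-3,3]$ and vanishes outside $[-4,4]$. Let $\zeta$ be the second coordinate of the centre of $\mathcal Q$. Define
$$s^0=\psi(\eta/W)\,\psi\big((hj-\zeta)/\omega\big),\qquad s^1=(\eta/W)\,s^0$$
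on $Q$, and extend these vectors by zero. The constant $\omega>0$ is chosen so small that their supports lie in $Q'$, at distance at least $cN$ from its boundary.

As functions of the continuous variable $v$, both have second derivatives $O(1/N)$. By (2.5), their derivatives along $b$ are also $O(1/N)$. Taylor's formula gives $|As^r|\le C/N$, and $As^r$ is supported on $O(NW)$ points. By (2.4), the vectors $f^r=Bs^r$ satisfy
$$\|f^r\|\le C(NW)^{1/p}/N,\qquad\operatorname{supp}f^r\subset\{v\in Q':|\eta_v|\le5W\}.$$

The lines with $|hj-\zeta|\le2\omega$ contain at least $cN/W$ disjoint groups of $153W$ consecutive lines. On one of these groups, the restrictions of both $f^0$ and $f^1$ have norm at most $CW^{2/p}/N$. Divide this group into nine *blocks* of $17W$ consecutive lines, with indicator functions $\chi_1,\dots,\chi_9$. The eighteen vectors
$$x^{k,r}=B^{-1}(\chi_kf^r),\qquad1\le k\le9,\quad r=0,1,$$
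satisfy
$$\|Ax^{k,r}\|\le C\kappa W^{2/p}/N. \tag{4.1}$$

Choose $v_*$ on the lowest line of the group with $|\eta_{v_*}|\le2$, and let $\tau_*$ be the value of $\tau$ there. We use the sheared coordinates
$$[m,j]=v_*+\big(m-\lceil\tau_*j\rceil,\;j\big),\qquad0\le m<W,\quad0\le j<153W .$$
Taylor's formula and (2.5) give $\eta[0,j]=O(1)$, so $-C\le\eta[m,j]\le2W+C$. Near these points, therefore, $s^0=1$ and $s^1=\eta/W$.

Let $v=[m,j]$ lie on one of the top $W$ lines of block $l$, and let $w\le v$ lie in the support of $f^r$. Then $\eta_v-\eta_w\le8W$. By (2.5), $w$ is at most $16W$ lines below $v$, so $w$ lies in block $l$. Since $Ux^{k,r}=L^{-1}(\chi_kf^r)$ and $L^{-1}f^r=Us^r$, property (2.3) yields
$$(Ux^{k,r})_v=\begin{cases}(Us^r)_v,&k=l,\\0,&k\ne l.\end{cases} \tag{4.2}$$

Put $\theta=N^{-1/(4p+4)}$, with $\theta=1$ for $p=\infty$.

**Lemma 4** *Suppose that $\kappa\le\delta\theta\sqrt N/\log^2N$ with $0<\delta\le1$, and put $\mu=\delta\theta/\log N$. Then there are lines $j_1,\dots,j_9$, with $j_k$ among the top $W$ lines of block $k$, and integers $0\le m_0<m_1<W$ with $m_1-m_0\ge\theta W/3$, such that the following holds. Every combination $x$ of the $x^{k,r}$ with coefficients in $[-1,1]$ satisfies, for all $k,l$,*

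a) $\sum_{m=m_0}^{m_1}\big(|\nabla_1^2x|+|\sigma x|\big)[m,j_k]\le C\mu$,

b) $|\nabla_1x[m,j_k]|\le C\mu$ *for* $m_0\le m\le m_1$,

c) $|x[m,j_k]-x[m,j_l]|\le C\mu$ *for* $m=m_0$ *and* $m=m_1$,

d) $|x[m,j_k]-x[m,j_l]|\le C\delta$ *for* $m_0\le m\le m_1$.

*The constants do not depend on $\delta$.*

**Proof.** The *$p$-mean* of a function on $n$ points is its $\ell^p$ norm divided by $n^{1/p}$. Let $q(m,j)$ be the sum of all eighteen functions $\mathcal Rx^{k,r}$ over the grid points within distance $\tau_0+5$ of $[m,j]$. By Lemma 3 and (4.1), the $p$-mean of $q$ is at most
$$C\kappa\log N/N\le C\mu/W .$$
Hence we can choose each $j_k$ so that $q(\cdot,j_k)$ has $p$-mean at most $C\mu/W$. The function
$$E(m)=\sum_jq(m,j)+W\sum_{k=1}^9q(m,j_k)$$
then has $p$-mean at most $C\mu$. By the definition of $\mathcal R$,
$$\big(|\nabla_1^2x|+|\sigma x|\big)[m,j_k]\le E(m)/W,\qquad|\nabla_1x[m,j_k]|\le2E(m). \tag{4.3}$$

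To compare different lines, put
$$X(m,j)=x[m,j]+\big(\lceil\tau_*j\rceil-\tau_*j\big)\nabla_1x[m,j].$$
For affine $x$, the difference $X(m,j+1)-X(m,j)$ equals $(\nabla_2x-\tau_*\nabla_1x)[m,j]$. For general $x$, the error in this identity is bounded by $C$ times the sum of the nearby second differences. Since $|\tau-\tau_*|\le CN^{-1/2}$ at the points considered, we obtain
$$|X(m,j+1)-X(m,j)|\le Cq(m,j).$$
Summation over $j$ and (4.3) give
$$|x[m,j_k]-x[m,j_l]|\le CE(m). \tag{4.4}$$

There is an interval $I\subset[0,W)$ of $n=\lfloor\theta W\rfloor$ integers on which $E$ has $p$-mean at most $C\mu$. The ordinary mean of $E$ on $I$ obeys the same bound. Choose $m_0$ in the first quarter of $I$ and $m_1$ in the last quarter with $E(m_0),E(m_1)\le C\mu$. Now a) follows from (4.3), and c) from (4.4). Statement b) holds at $m_0$ by (4.3), and then on the whole range by a).

For d), put $g(m)=x[m,j_k]-x[m,j_l]$ and $\Lambda=\lfloor\sqrt W\rfloor\le n$. Let $J\subset I$ be any interval of $\Lambda$ integers. On $J$, the function $g$ differs from an affine function by at most $\Lambda\sum_J|\nabla_1^2g|$. The maximum modulus of an affine function on $J$ is at most $C$ times its mean modulus. By (4.3), (4.4) and Hölder's inequality,
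$$\max_J|g|\le\frac C\Lambda\sum_J|g|+C\Lambda\sum_J|\nabla_1^2g|\le\frac C\Lambda\sum_JE\le C\Big(\frac n\Lambda\Big)^{1/p}\mu .$$
For finite $p$ we have $n/\Lambda\le2\theta N^{1/4}=2\theta^{-p}$. So for every $p$ the last bound is at most $C\mu/\theta\le C\delta$. ■

### 4.2 The lower bound

**Theorem 5** *Let $A$ be given by (2.1), with $b\in C^2$ and $0\le\varepsilon\le h$. Let $2\le p\le\infty$, and assume (2.2). If $b_1b_2<0$ at some point, then every admissible pair satisfies*
$$\|A(LU)^{-1}\|\,\|LUA^{-1}\|\;\ge\;\kappa_N:=c\,\frac{N^{\frac12-\frac1{4p+4}}}{\log^2N}. \tag{4.5}$$
*The exponent is $5/12$ for $p=2$ and $1/2$ for $p=\infty$.*

**Proof.** Bounded values of $N$ are covered by the constant $c$, since $\kappa\ge1$. We show that the hypothesis of Lemma 4 is contradictory if $\delta$ is a sufficiently small constant and $N$ is large.

Arrange the blocks in three triples, and put
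$$y=\sum_{t=0}^2\lambda_t\big(x^{3t+1,0}+x^{3t+3,0}\big),\qquad z=\sum_{t=0}^2\lambda_t\big(x^{3t+2,0}+x^{3t+3,1}\big).$$
The two equations $y[m_0,j_1]=z[m_0,j_1]=0$ have a nonzero solution $(\lambda_0,\lambda_1,\lambda_2)$. Scale it so that all $|\lambda_t|\le1$ and one coefficient equals one. Call the selected lines of the corresponding triple the first, second and third line. By (4.2), at the points with $0\le m<W$,
$$\begin{aligned}U(1-y)&=0,& Uz&=0&&\text{on the first line},\\ U(1-z)&=0,& Uy&=0&&\text{on the second line},\\ U(1-y)&=0,& U(\eta/W-z)&=0&&\text{on the third line}.\end{aligned} \tag{4.6}$$

For each $m$, consider the six values of $y$ and $z$ on these three lines. At $m_0$ they have modulus at most $C\mu$, by Lemma 4 c). Let $m'\le m_1$ be the largest index such that all six have modulus at most $1/2$ throughout $[m_0,m']$. Note that
$$\ell\mu\le C\delta\theta .$$
By Lemma 4 b), we therefore have $m'\ge m_0+\ell$ if $\delta$ is small.

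Apply Lemma 2 on $[m_0,m']$ to the quotient $z/(1-y)$ on the first line and to $y/(1-z)$ on the second. By Lemma 4 a), at $m'$ we obtain
$$|z|\le C\delta\theta\ \text{ on the first line},\qquad|y|\le C\delta\theta\ \text{ on the second line}. \tag{4.7}$$
By d), all six values at $m'$ have modulus at most $C\delta$. If $m'<m_1$, then by b) the same is true at $m'+1$. For small $\delta$ this contradicts the choice of $m'$. Hence $m'=m_1$. Now (4.7) and c) show that all six values at $m_1$ have modulus at most $C\delta\theta$.

Finally, apply Lemma 2 on the third line to
$$\frac{\eta/W-z}{1-y}.$$
By (2.5), $|\nabla_1^2\eta|+|\sigma\eta|\le C/N$. The term $\eta/W$ therefore contributes at most $C/N\le\mu$ to the sum in (2.7). So the quotient changes by at most $C\delta\theta$ between $m_0$ and $m_1$.

At both ends, however, the quotient is within $C\delta\theta$ of $\eta/W$. By (2.5), $\eta/W$ increases by at least $(m_1-m_0)/(2W)\ge\theta/6$. Thus $1/6\le C\delta$, which is false for small $\delta$. ■

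**Remark.** Every wind with a closed streamline satisfies the sign condition. At a point of that streamline where the sum of the coordinates is largest, $b_1=-b_2\ne0$. The same argument applies after reflecting either coordinate. For such a wind, and under (2.2), the bound holds whichever corner the lexicographic numbering starts from.

## 5. Convergence Analysis

The iteration $x_{k+1}=x_k+(LU)^{-1}(f-Ax_k)$ multiplies the residual by $M=I-A(LU)^{-1}$. A damping parameter can be absorbed in $U$.

**Corollary 6** *Under the assumptions of Theorem 5, the following holds for every admissible pair.*

a) $\|M\|\ge1-2/\kappa_N$.

b) *If $\|M^k\|\le1/2$ and $\|M^j\|\le\Gamma$ for $0\le j\le k$, then $k\ge\kappa_N/(4\Gamma^2)$.*

*For constant wind and $p=2$, both statements also hold for the error propagation matrix $I-(LU)^{-1}A$, possibly with a smaller constant in $\kappa_N$.*

**Proof.** The number $\kappa$ is the condition number of $I-M$. If $\|M\|<1$, then $\kappa\le2/(1-\|M\|)$, which gives a).

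In case b) we have $\|I-M\|\le2\Gamma$. Moreover,
$$(I-M)^{-1}=(I-M^k)^{-1}\sum_{j<k}M^j$$
has norm at most $2k\Gamma$. Hence $\kappa\le4k\Gamma^2$.

For constant wind, $A^*$ is the matrix (2.1) for $-b$, and the pair $U^*,L^*$ is admissible. Transposition gives the last assertion. ■

**Remark.** The convergence proof in [1, Theorem 8] proceeds by estimating $\|I-(L_kU_k)^{-1}A\|_2$. For a constant wind with $b_1b_2<0$, this norm is at least $1-CN^{-5/12}\log^2N$ at every step of every update which preserves the pattern. This is a statement about all error vectors at once. It does not bound the number of steps of a Krylov method, or of an iteration whose factors are fitted to the current residual.

## 6. Constant Wind

Now let $b$ be constant with $b_1b_2\ne0$, of either sign. We do not assume (2.2).

### 6.1 The one-dimensional factors

Put $\nu=\varepsilon/h\in[0,1]$, and let $a$ stand for $|b_1|$ or $|b_2|$. Let $(Sx)_i=x_{i-1}$ on $\mathbb R^N$, with $x_0=0$. The one-dimensional upwind matrix for a positive wind is
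$$H=(a+\nu)(I-S)+\nu(I-S^*).$$

**Lemma 7** *There are a lower bidiagonal matrix $K$ and matrices $R,T$ such that*
$$H=TK,\qquad T=I-RK,\qquad\|R\|+\|T\|+\|T^{-1}\|\le C. \tag{6.1}$$
*For $X=H$ and $X=K$, all $t\ge0$ and $r=0,1,2$,*
$$\|X^re^{-tX}\|\le C(1+t)^{-r/2}e^{-ct/N}. \tag{6.2}$$

**Proof.** We first divide by the boundary layer profile. Put $\phi_i=1-(\nu/(a+\nu))^{N+1-i}$ for $0\le i\le N$, and $\phi_{N+1}=0$. Then $c\le\phi_i\le1$ for $i\le N$, and
$$(a+2\nu)\phi_i=(a+\nu)\phi_{i-1}+\nu\phi_{i+1}.$$
With $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_N)$, it follows that
$$(\Phi^{-1}H\Phi x)_i=\alpha_i(x_i-x_{i-1})-\beta_i(x_{i+1}-x_i),$$
where
$$\alpha_i=(a+\nu)\phi_{i-1}/\phi_i\in[a+\nu,C],\qquad\beta_i=\nu\phi_{i+1}/\phi_i\in[0,\nu].$$
Since $\beta_N=0$, terms with index $N+1$ are absent.

Define $g_i=(1+\beta_ig_{i+1})/\alpha_i$ for $i=N,\dots,1$. By induction, $c\le g_i\le1/a$. Put $G=\operatorname{diag}(g_i)$ and $\tilde K=G^{-1}(I-S)$. For $y=\tilde Kx$,
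$$(\Phi^{-1}H\Phi x)_i=\alpha_ig_iy_i-\beta_ig_{i+1}y_{i+1}=y_i-\beta_ig_{i+1}^2(\tilde Ky)_{i+1}.$$
The middle expression is a bounded map of $y$ whose value has norm at least $a\|Gy\|$. The last expression writes this map as $I-\tilde R\tilde K$ with $\tilde R$ bounded. Conjugation by $\Phi$ gives (6.1).

For (6.2), write $X=\lambda(I-P)$, with $\lambda=a+2\nu$ for $H$ and $\lambda=\max_i1/g_i$ for $K$. Up to diagonal similarities with bounded condition number, $P$ and $P^*$ are transition matrices of nearest neighbour walks, killed on leaving $\{1,\dots,N\}$. Each walk has drift at least $c$ in a fixed direction, so its expected lifetime is at most $CN$. Hence $\|P^n\|\le Ce^{-cn/N}$ in $\ell^1$ and $\ell^\infty$, and by interpolation in $\ell^p$.

Now $e^{-tX}=\sum_n\pi_n(t)P^n$ with $\pi_n(t)=e^{-\lambda t}(\lambda t)^n/n!$. This gives the case $r=0$. By the Cauchy–Schwarz inequality,
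$$\sum_n|\pi_n'(t)|=\sum_n\pi_n(t)\,|n/t-\lambda|\le\sqrt{\lambda/t}.$$
Hence $\|Xe^{-tX}\|\le C(1+t)^{-1/2}$. The identity $X^re^{-tX}=(Xe^{-tX/3})^re^{-(3-r)tX/3}$ completes the proof. ■

### 6.2 The two numberings

**Theorem 8** *Let $b$ be constant with $b_1b_2\ne0$, let $0\le\varepsilon\le h$, and let $2\le p\le\infty$. Then (2.2) holds, and there is an admissible pair with*
$$\kappa\le C\log^2N\quad\text{if }b_1b_2>0,\qquad\qquad\kappa\le C\sqrt N\log N\quad\text{if }b_1b_2<0 .$$

**Proof.** Let $H_k,K_k,R_k,T_k$ be the matrices of Lemma 7 for $a=|b_k|$, acting on the $k$-th coordinate. If $b_k<0$, reverse that coordinate, so that $K_k$ is upper bidiagonal. Matrices with different indices commute, and $A=\gamma hI+H_1+H_2$. From
$$A^{-1}=\int_0^\infty e^{-\gamma ht}e^{-tH_1}e^{-tH_2}\,dt$$
and (6.2) we obtain
$$\|A^{-1}\|\le CN,\qquad\|H_kA^{-1}\|\le C\sqrt N,\qquad\|H_kH_lA^{-1}\|\le C\log N. \tag{6.3}$$
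The same bounds hold with $K_k$ in place of $H_k$ and $K_1+K_2$ in place of $A$.

If $b_1b_2>0$, take $B=K_1+K_2$. This is one admissible triangular factor, the other being $I$. By (6.1),
$$K_k-H_k=R_kK_k^2=T_k^{-1}R_kT_k^{-1}H_k^2 .$$
The first expression gives $\|AB^{-1}\|\le C\log N$, and the second gives $\|BA^{-1}\|\le C\log N$.

If $b_1b_2<0$, take
$$B=(\rho I+K_1)(\rho I+K_2),\qquad\rho=N^{-1/2}.$$
The two factors commute. One is lower and the other upper triangular, so they form an admissible pair. By (6.2), $\|(\rho I+K_k)^{-1}\|\le C/\rho$, and hence $\|K_k(\rho I+K_k)^{-1}\|\le C$. Since $A=\gamma hI+T_1K_1+T_2K_2$, it follows that $\|AB^{-1}\|\le C\sqrt N$. On the other hand,
$$B=\rho^2I+\rho\,(T_1^{-1}H_1+T_2^{-1}H_2)+T_1^{-1}T_2^{-1}H_1H_2 ,$$
and (6.3) gives $\|BA^{-1}\|\le C\log N$. ■

**Remark.** The renumbering $j\mapsto N+1-j$ changes the sign of $b_2$, so the two cases of Theorem 8 describe the same linear system. For $\varepsilon=\gamma=0$, the ordinary incomplete factorization is exact in the first case. In the second case its pivots equal $|b_1|+|b_2|$ and both factors have bounded condition number, so $\kappa$ remains of order $N$.

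## 7. Conclusion

For the stable upwind problems considered here, no choice of zero-fill factors gives a mesh-independent condition number once the wind crosses the lexicographic numbering somewhere. For constant wind and the maximum norm, the best order is $N^{1/2}$ up to logarithmic factors, while a renumbering allows $\log^2N$. In the pure convection case, changing the entries thus lowers the exponent of the ordinary factorization from $1$ to $1/2$, and no further.

In the Euclidean norm we have only shown that the best exponent for constant wind lies between $5/12$ and $1/2$. The loss occurs in Lemma 4 d), where a mean square bound is turned into a pointwise one. We do not know which value is correct. Matching upper bounds for variable wind are also left open.

## References

[1] A. Walter: *Improvement of Incomplete Factorizations by a Sparse Secant Method*. Preprint SC 90-12, Konrad-Zuse-Zentrum Berlin (1990).

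[2] J. A. Meijerink, H. A. van der Vorst: *An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix*. Math. Comp., **31**, pp. 148–162 (1977).

[3] I. Gustafsson: *A class of first order factorization methods*. BIT, **18**, pp. 142–156 (1978).

[4] H. C. Elman: *A stability analysis of incomplete LU factorizations*. Math. Comp., **47**, pp. 191–217 (1986).

[5] H. C. Elman: *Relaxed and stabilized incomplete factorizations for non-self-adjoint linear systems*. BIT, **29**, pp. 890–915 (1989).

[6] J. Bey, G. Wittum: *Downwind numbering: robust multigrid for convection-diffusion problems*. Appl. Numer. Math., **23**, pp. 177–192 (1997).

[7] M. Benzi, D. B. Szyld, A. van Duin: *Orderings for incomplete factorization preconditioning of nonsymmetric problems*. SIAM J. Sci. Comput., **20**, pp. 1652–1670 (1999).

[8] A. Greenbaum, G. H. Rodrigue: *Optimal preconditioners of a given sparsity pattern*. BIT, **29**, pp. 610–634 (1989).

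[9] V. Trifonov, E. Muravleva, I. Oseledets: *Message-Passing GNNs Fail to Approximate Sparse Triangular Factorizations*. arXiv:2502.01397 (2025).

[10] D. W. Peaceman, H. H. Rachford: *The numerical solution of parabolic and elliptic differential equations*. J. Soc. Indust. Appl. Math., **3**, pp. 28–41 (1955).

[11] D. Bakry, I. Gentil, M. Ledoux: *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014).
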